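\documentclass{ieeetran}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newenvironment{prf}{\smallbreak\noindent{\it Proof: }}{\hfill$\Box$\smallbreak}

\title{\LARGE \bf
Simulation Error Bounds and Stable Limit Cycles\\ via Projection and the Pigeonhole Principle
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of corrected forms of the two principal results of Manchester, Tobenkin and Wang on identification of oscillating systems: the bound on orbital simulation error, and the existence of a unique attracting limit cycle. A correction is unavoidable. Both results use a formula for the derivative of a storage function from which one term is missing, and both have planar counterexamples as printed. With the term restored, we prove them for the whole model class. When the term vanishes, these are the printed statements. The error bound follows by differentiating a projection identity. The limit cycle is obtained from Taylor's formula and the pigeonhole principle, with no path metric, Poincar\'e map or fixed-point theorem.
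\end{abstract}

\section{Introduction}

A good model of an oscillator still drifts in phase from the data, so its error should be measured after an adjustment of time. Manchester, Tobenkin and Wang \cite{MTW} built an identification method on this observation. Their main result \cite[Thm.~1]{MTW} bounds the linearized orbital simulation error by the integral of a pointwise quantity, the transverse robust identification error (TRIE). A companion result \cite[Thm.~3]{MTW} derives a unique attracting limit cycle from a related pointwise inequality.

Neither statement can be proved exactly as printed, because the derivative computed in \cite[Lemma~1]{MTW} lacks a term. This paper supplies:
\begin{itemize}
\item a proof of the error bound in a few lines, for every model and weighting matrix, with the term restored and the monotonicity assumption of \cite{MTW} removed,
\item a self-contained proof of the limit cycle theorem, with the same correction, on any compact connected forward-invariant set,
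\item the printed formulas as a special case, whenever the transversal surfaces are orthogonal to the motion in the metric of the storage function,
\item counterexamples to both printed statements when they are not.
\end{itemize}

\subsection{Bounds on Simulation Error}

Bounding simulation error by a dissipation inequality \cite{Willems} is the method of \cite{Tobenkin}, and its transverse form is the idea of \cite{MTW}. We keep that idea. The argument in \cite{MTW} assumes that a suitable time reparametrization exists, differentiates a two-part storage function in a frozen frame, and then transfers the result between two clocks by a minimality claim. Here the reparametrization is written down, and a single quadratic form is differentiated along it.

\subsection{Existence of Limit Cycles}

That contraction transverse to a flow forces a limit cycle goes back to Borg \cite{Borg}, Hartman and Olech \cite{HO}, and Stenstr\"om \cite{Stenstrom}. The corrected criterion below is also known: for Euclidean transversals it is the one in Giesl \cite[Thm.~2.1]{Giesl}, who refers to earlier work for other transversals. Our contribution to it is the proof.

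The argument in \cite{MTW} shortens paths by running their points at different speeds, and then quotes a theorem of Yang \cite{Yang} to obtain periodicity. The shortest earlier proof that we know, by Manchester and Slotine \cite{MS}, replaces that quotation by a Poincar\'e map and Banach's fixed-point theorem. Both use smooth paths inside a strictly invariant set.

We count points on the attractor instead. The counting device comes from the proof by Coven and Keane \cite{CK} that a compact metric space with a positively expansive homeomorphism is finite; they credit the basic idea to Boyle, Geller and Propp. Artigue \cite{Artigue} proved the analogue for flows by building a return map on a cross section. Below, the count is applied to the flow itself, and the same count yields both existence and uniqueness of the cycle.

\subsection{Paper outline}

Section \ref{sec:prob} fixes the model class and the error. Section \ref{sec:trie} proves the error bound, and Section \ref{sec:cycle} proves the limit cycle theorem. Section \ref{sec:ex} contains the counterexamples, which the proofs do not use, and Section \ref{sec:conc} concludes.

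\section{Problem Statement}\label{sec:prob}

\subsection{Model Class}

As in the theorems of \cite{MTW}, the input is constant, and we drop it from the notation. A model is
\begin{equation}\label{eqn:model}
\frac{d}{dt}e(x)=f(x),\qquad y=g(x),\qquad x\in\mathbb R^n,
\end{equation}
where $e,f,g$ are smooth with Jacobians $E,F,G$, and $E$ is nonsingular. A prime denotes the transpose. Fix $Q=Q'>0$ and write
\[
M=E'QE.
\]

The data are smooth signals $\tilde x,\tilde y$ on $[0,T]$. Their velocity $v=\dot{\tilde x}$ is nowhere zero, as the projections of \cite{MTW} require. The equation errors are
\[
\epsilon_x=Ev-f(\tilde x),\qquad \epsilon_y=\tilde y-g(\tilde x).
\]
Until Section \ref{sec:cycle}, all Jacobians are evaluated at $\tilde x(t)$.

\subsection{Orbital Linearized Simulation Error}

The error in \cite{MTW} is defined by adding $(1-\theta)$ times the equation errors to the model, reparametrizing time, and linearizing at $\theta=0$, where the solution is the data. The reparametrization must reduce to the identity at $\theta=0$ for this linearization to exist. We therefore write it as $\tau_\theta(t)=t-\theta\sigma(t)$, with $\sigma$ smooth and $\sigma(0)=0$. It is increasing for all small $\theta$. The reparametrized solution satisfies $z_\theta(0)=\tilde x(0)$ and
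\begin{align}
\frac{d}{dt}e(z_\theta)&=\dot\tau_\theta\,[f(z_\theta)+(1-\theta)\epsilon_x(t)],\label{eqn:family}\\
y_\theta&=g(z_\theta)+(1-\theta)\epsilon_y(t).\notag
\end{align}
Put $\Delta=-\partial_\theta z_\theta|_{\theta=0}$, so that $\Delta(0)=0$. Differentiation in $\theta$ gives $\frac{d}{dt}(E\Delta)=F\Delta+\epsilon_x+\dot\sigma Ev$, that is,
\begin{equation}\label{eqn:lin}
\dot\Delta=a+\dot\sigma v,\qquad a:=E^{-1}\big((F-\dot E)\Delta+\epsilon_x\big).
\end{equation}
The {\em orbital linearized simulation error} is
\[
\mathcal E_\sigma=\lim_{\theta\to0}\frac1{\theta^2}\int_0^T|y_\theta-\tilde y|^2dt
=\int_0^T|G\Delta+\epsilon_y|^2dt.
\]
Some integrals in \cite{MTW} carry the weight $\dot\tau$, which becomes $1$ in this limit.

\begin{rem}\label{rem:clock}
In \eqref{eqn:family} the equation errors are read at the data time $t$. This is the convention that produces the integrand $|G\Delta+\epsilon_y|^2$ of \cite{MTW}. Reading them at the model time $\tau_\theta(t)$ replaces each $\epsilon$ by $\epsilon+\sigma\dot\epsilon$. Theorem \ref{thm:bound} and its proof remain valid with that replacement throughout. Section \ref{sec:clock} shows that the replacement cannot then be omitted.
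\end{rem}

\section{The Corrected Transverse Robust Identification Error}\label{sec:trie}

\subsection{Derivative of the Storage Function}

\begin{defn}
Given a smooth vector $c(t)$ with $c'v=1$, let
\[
S(t)=\{\Delta: c'\Delta=0\},\qquad \Pi=I-vc'.
\]
Thus $\Pi$ projects onto $S(t)$ along $v$. The {\em Euclidean} choice, made in \cite{MTW}, is $c=v/|v|^2$. The {\em metric} choice is $c=Mv/(v'Mv)$.
\end{defn}

\begin{defn}
For $\Delta\in S(t)$, and with $a$ as in \eqref{eqn:lin}, let
\begin{align}
W_0&=2\Delta'E'Q\big((F+E\dot\Pi)\Delta+\epsilon_x\big),\notag\\
W&=W_0-2(\Delta'Mv)(c'a).\label{eqn:W}
\end{align}
The corrected TRIE is
\begin{equation}\label{eqn:trie}
\bar{\mathcal E}_Q(t)=\sup_{\Delta\in S(t)}\big\{W+|G\Delta+\epsilon_y|^2\big\}\in[0,\infty].
\end{equation}
\end{defn}

The TRIE printed in \cite{MTW} is \eqref{eqn:trie} with the Euclidean choice and with $W_0$ in place of $W$.

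\begin{lem}\label{lem:W}
If $\Delta$ satisfies \eqref{eqn:lin} for some scalar function $\sigma$, and $\Delta(t)\in S(t)$ for all $t$, then
$\frac{d}{dt}(\Delta'M\Delta)=W$.
\end{lem}

\begin{prf}
Differentiate $\Delta=\Pi\Delta$ and use $\Pi v=0$ to get $\dot\Delta=\dot\Pi\Delta+a-v\,c'a$. Hence
\[
\frac{d}{dt}(E\Delta)=(F+E\dot\Pi)\Delta+\epsilon_x-Ev\,c'a.
\]
Multiply on the left by $2\Delta'E'Q$.
\end{prf}

\subsection{Simulation Error Bound}

\begin{thm}\label{thm:bound}
For every model, data record, $Q$ and $c$ as above, there is a $\sigma$ such that $\Delta(t)\in S(t)$ on $[0,T]$ and
\[
\mathcal E_\sigma\le\int_0^T\bar{\mathcal E}_Q(t)\,dt.
\]
\end{thm}

\begin{prf}
Set $\dot\sigma=-c'a-\dot c'\Delta$. Then \eqref{eqn:lin} is an inhomogeneous linear equation for $\Delta$, so it determines smooth $\Delta$ and $\sigma$ on all of $[0,T]$. By construction $\frac{d}{dt}(c'\Delta)=0$, so $\Delta(t)\in S(t)$. Lemma \ref{lem:W} and \eqref{eqn:trie} give
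\[
\frac{d}{dt}(\Delta'M\Delta)+|G\Delta+\epsilon_y|^2\le\bar{\mathcal E}_Q(t).
\]
Integrate, using $\Delta(0)=0$ and $M>0$.
\end{prf}

\begin{rem}\label{rem:printed}
By \eqref{eqn:W}, $W=W_0$ whenever $\Delta'Mv=0$ on $S(t)$. This recovers the formulas of \cite{MTW} in two ways.
\begin{enumerate}
\item With the metric choice of $c$, the expression $W_0$ is correct for {\em all} $e,f,g$ and $Q$.
\item With the Euclidean choice, it is correct if $Mv$ is parallel to $v$, for instance if $M$ is a multiple of the identity. Theorem \ref{thm:bound} is then \cite[Thm.~1]{MTW}, without its Assumption~1.
\end{enumerate}
\end{rem}

\section{On the Existence and Uniqueness of a Limit Cycle}\label{sec:cycle}

Now let $v(x)=E(x)^{-1}f(x)$ be the vector field of the model. Where $v\ne0$, let $c(x)$ be smooth with $c'v=1$. Solutions of the model take the place of the data, so $\epsilon_x=0$ and dots denote derivatives along $v$. Then \eqref{eqn:W} defines a quadratic form $W(x,\Delta)$ on $S(x)$, continuous in $x$.

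\begin{thm}\label{thm:cycle}
Let $K$ be a nonempty, compact, connected, forward-invariant set on which $v\neq0$. Suppose that $W(x,\Delta)<0$ for all $x\in K$ and all nonzero $\Delta\in S(x)$. Then $K$ contains exactly one periodic orbit, and every solution starting in $K$ converges to it, uniformly in the initial condition.
\end{thm}

\begin{prf}
Let $\phi_t$ be the flow. After multiplying $v$ by a smooth cutoff equal to $1$ near $K$, we may assume it is defined for all times and all initial states.

{\em 1) The linearized flow contracts transversally.}
Let $x\in K$. Both $\delta=D\phi_t(x)\delta_0$ and $\delta=v(\phi_t(x))$ solve $\frac{d}{dt}(E\delta)=F\delta$. So for $\delta=D\phi_t(x)\delta_0$, the projection $\Delta=\Pi\delta$ solves \eqref{eqn:lin} with $\sigma=-c'\delta$. By compactness, $W\le-\lambda\Delta'M\Delta$ on $K$ for some $\lambda>0$, and by Lemma \ref{lem:W}, $\Delta'M\Delta$ decays at least like $e^{-\lambda t}$. Since $M$, $M^{-1}$ and $\Pi$ are bounded on $K$, we can fix $L>0$ with
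\begin{equation}\label{eqn:quarter}
\|\Pi(\phi_L(x))\,D\phi_L(x)\|\le\tfrac14\qquad\text{for all }x\in K.
\end{equation}

{\em 2) Nearby solutions merge after a bounded time shift.}
For $x\in K$ and $w$ near $x$, put
\[
s=-c(\phi_L(x))'D\phi_L(x)(w-x),
\]
so that $|s|\le C|w-x|$ with $C$ independent of $x$. Taylor's formula gives, uniformly in $x\in K$,
\begin{align*}
&\phi_{L+s}(w)-\phi_L(x)\\
&\quad=D\phi_L(x)(w-x)+s\,v(\phi_L(x))+O(|w-x|^2)\\
&\quad=\Pi(\phi_L(x))\,D\phi_L(x)(w-x)+O(|w-x|^2).
\end{align*}
By \eqref{eqn:quarter}, there is $r>0$ with $2Cr\le1$ such that this vector has length at most $\frac12|w-x|$ whenever $|w-x|\le r$. Repeat with the pair $\phi_L(x)$, $\phi_{L+s}(w)$, and so on. The shifts total at most $Cr(1+\frac12+\cdots)\le1$ in absolute value. Hence, for $x\in K$, $|w-x|\le r$ and every integer $k\ge0$,
\begin{equation}\label{eqn:merge}
\min_{|s|\le1}|\phi_{kL+s}(w)-\phi_{kL}(x)|\le2^{-k}|w-x|.
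\end{equation}

{\em 3) The attractor is one periodic orbit.}
The sets $\phi_{kL}(K)$ are nonempty, compact, connected and decreasing in $k$. Their intersection $\Omega$ is therefore nonempty, compact and connected, and each neighborhood of $\Omega$ contains $\phi_t(K)$ for all large $t$. Moreover, $\Omega$ is forward invariant and contains every periodic orbit in $K$. It remains to show that $\Omega$ is a single periodic orbit.

Cover $K$ by $N$ sets of diameter at most $r$, and take any $p_0,\dots,p_N\in\Omega$. For each $k$, two of the $N+1$ points $\phi_{-kL}(p_j)\in K$ lie in the same set. Applying \eqref{eqn:merge} to them gives
\[
\min_{i\ne j}\ \min_{|s|\le1}|\phi_s(p_j)-p_i|\le2^{-k}r.
\]
The left side does not depend on $k$, so it is zero:
\begin{equation}\label{eqn:two}
p_i=\phi_s(p_j)\quad\text{for some } i\ne j\text{ and }|s|\le1.
\end{equation}

Given $p\in\Omega$, take $p_j=\phi_{2j}(p)$. Then \eqref{eqn:two} says that $\phi_{2(j-i)+s}(p)=p$, where $2(j-i)+s\ne0$. So every point of $\Omega$ is periodic. Also, \eqref{eqn:two} forbids $N+1$ points on distinct orbits. Thus $\Omega$ is a disjoint union of at most $N$ periodic orbits. These are compact and $\Omega$ is connected, so there is exactly one.
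\end{prf}

\begin{rem}
Remark \ref{rem:printed} applies here too. In particular, when $Mv$ is parallel to $v$, the Euclidean choice gives \cite[Thm.~3]{MTW} with its printed inequality. The conditions that $v\ne0$ and that $K$ is compact are implicit there. The first is needed to define the projections. The second is part of the strict forward invariance used in that proof, and $\dot x=(1,-x_2)'$ on $\mathbb R^2$ shows that it cannot be dropped.
\end{rem}

\section{Counterexamples to the Printed Statements}\label{sec:ex}

All examples are planar and use the Euclidean projections. They also satisfy the well-posedness constraint $E+E'>I$ of \cite{MTW}.

\subsection{The Error Bound}

Take $T=2$, $\tilde x=(t,0)'$, $\tilde y=0$, $0<\eta<\frac14$, and
\[
e=x,\quad f=\begin{bmatrix}1-x_2\\ \eta\end{bmatrix},\quad g=x_2,\quad
Q=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
\]
The simulation is $x(t)=(t-\eta t^2/2,\ \eta t)'$. It crosses the lines $x_1=b$, $0\le b\le2$, with positive speed, so Assumption~1 of \cite{MTW} holds. The errors $\epsilon_x=(0,-\eta)'$ and $\epsilon_y=0$ are constant, so the two conventions of Remark \ref{rem:clock} agree.

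Here $\dot\Pi=0$, and for $\Delta=(0,\rho)'$,
\[
W_0+|G\Delta+\epsilon_y|^2=-\rho^2-2\eta\rho.
\]
The printed TRIE is therefore $\eta^2$, and the printed bound is $2\eta^2$. But \eqref{eqn:lin} gives $\Delta_2=-\eta t$ for {\em every} $\sigma$, so
\[
\mathcal E_\sigma=\tfrac83\eta^2>2\eta^2.
\]
Integrating the exact error in the model's own time does not help. The simulation reaches $x_1=2$ at a time $T_\tau>2$, and $\eta^2T_\tau^3/3>\eta^2T_\tau$.

\subsection{The Limit Cycle Theorem}

Let $J$ be the counterclockwise rotation by a right angle, and take
\[
e(x)=x+|x|^2(I-J)x,\qquad f=Je,\qquad Q=I.
\]
Since $e$ commutes with rotations, $E(x)Jx=Je(x)$, and the model is the harmonic oscillator $\dot x=Jx$. By the same symmetry it suffices to compute at $x=(R,0)'$, where
\[
E=\begin{bmatrix}1+3R^2&R^2\\-3R^2&1+R^2\end{bmatrix},\qquad E+E'\ge2I.
\]
The transversal is spanned by $\Delta=(1,0)'$, and $\dot\Pi\Delta=(0,1)'$. Since $F=JE$, we have $\Delta'E'F\Delta=0$. So $W_0$ is twice the inner product of the columns of $E$:
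\[
W_0=-4R^2<0.
\]
The printed hypotheses thus hold on the invariant annulus $K=\{1\le|x|^2\le5\}$, in which {\em every} orbit is periodic. The corrected form is $W=0$.

Strict invariance does not rescue the statement. Add to $f$ the term
\[
\eta\,(2-|x|^2)(3-|x|^2)(4-|x|^2)\,E(x)x.
\]
For small $\eta>0$, the form $W_0$ is still negative definite on $K$ by continuity. The field now points strictly inward on the boundary of $K$, and $K$ contains three periodic orbits.

\subsection{Equation Errors Read at the Model Time}\label{sec:clock}

Take $\tilde x=(t,0)'$, $\tilde y=0$, $e=x$, $f=(2,\ x_1-x_2)'$, $g=x_2$ and $Q=I$. Then $\epsilon_x=(-1,-t)'$, $W=W_0$ and $\bar{\mathcal E}_Q=t^2$, whose integral is $T^3/3$. If the equation errors are read at the model time, the perturbed output before reparametrization is $2\theta(t-1+\exp(-t))$. For every $\sigma$, the linearized error is then
\[
4\int_0^T(t-1+\exp(-t))^2dt,
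\]
which exceeds $T^3/3$ for large $T$. So under that convention the replacement in Remark \ref{rem:clock} is needed even when $E=Q=I$.

\section{Conclusions}\label{sec:conc}

The error bound and the limit cycle theorem of \cite{MTW} hold for the whole model class once the derivative of the storage function is corrected. One may either keep the Euclidean projections and restore the term in \eqref{eqn:W}, or keep the printed formula and project orthogonally in the metric $E'QE$. The first theorem then takes one integration, and the second takes one Taylor expansion and a count.

The convex relaxation in \cite[Thm.~2]{MTW} concerns $W_0$ with Euclidean projections. We make no claim that it bounds the corrected TRIE when $W\ne W_0$.

\begin{thebibliography}{99}

\bibitem{MTW} I.~R. Manchester, M.~M. Tobenkin, and J.~Wang, ``Identification of nonlinear systems with stable limit cycles via convex optimization,'' arXiv:1103.5431.

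\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' {\em Arch. Rational Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{Tobenkin} M.~M. Tobenkin, I.~R. Manchester, J.~Wang, A.~Megretski, and R.~Tedrake, ``Convex optimization in identification of stable non-linear state space models,'' arXiv:1009.1670.

\bibitem{Borg} G.~Borg, ``A condition for the existence of orbitally stable solutions of dynamical systems,'' {\em Kungl. Tekn. H\"ogsk. Handl.}, no.~153, 1960.

\bibitem{HO} P.~Hartman and C.~Olech, ``On global asymptotic stability of solutions of differential equations,'' {\em Trans. Amer. Math. Soc.}, vol.~104, pp.~154--178, 1962.

\bibitem{Stenstrom} B.~Stenstr\"om, ``Dynamical systems with a certain local contraction property,'' {\em Math. Scand.}, vol.~11, pp.~151--155, 1962.

\bibitem{Giesl} P.~Giesl, ``On a matrix-valued PDE characterizing a contraction metric for a periodic orbit,'' arXiv:1808.02691.

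\bibitem{Yang} X.-S. Yang, ``Liapunov asymptotically stability and Zhukovskij asymptotically stability,'' {\em Chaos, Solitons \& Fractals}, vol.~11, 2000.

\bibitem{MS} I.~R. Manchester and J.-J.~E. Slotine, ``Transverse contraction criteria for existence, stability, and robustness of a limit cycle,'' arXiv:1209.4433.

\bibitem{CK} E.~M. Coven and M.~Keane, ``Every compact metric space that supports a positively expansive homeomorphism is finite,'' {\em IMS Lecture Notes--Monograph Series}, vol.~48, pp.~304--305, 2006.

\bibitem{Artigue} A.~Artigue, ``Positive expansive flows,'' arXiv:1210.3202.

\end{thebibliography}

\end{document}
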